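# A Worst-Case Analysis of Forgetting in Deep Linear and Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on one task after another may lose what it learned earlier. For linear regression on tasks that share a teacher, the worst case is known: forgetting is at most the squared norm of the teacher, and it vanishes when the tasks repeat. We determine what becomes of these guarantees in deep linear networks whose layers are all trained by gradient flow. From a vanishing balanced initialization, worst-case forgetting at depth $L$ is exactly $L^2$ times that of linear regression, and repetition removes it at a dimension-free rate. In contrast, for networks that narrow from input to output, both guarantees fail at almost every initialization, however small. A finite cycle of correctly labeled examples can drive such a network to any predictor not parallel to the teacher, and then return it exactly to its initial weights. We prove a corresponding result for two-layer ReLU networks.

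## 1 Introduction

In continual learning, a model is fitted to a sequence of tasks and has no access to the data of earlier ones. Its error on those tasks can then grow, which is known as catastrophic forgetting [1]. Some forgetting is unavoidable when tasks contradict each other. It is less clear how much can occur when a single teacher labels all of them.

Evron et al. [2] answered this question for linear regression. Each task projects the predictor onto an affine subspace containing the teacher, so the distance to the teacher never increases. Forgetting is therefore bounded in every task order, and they showed that it tends to zero in cyclic and random orders. To our knowledge, it has remained open whether these guarantees hold for deep networks outside the kernel regime, even with linear activations. The difficulty is that training on a task also changes how the network will learn the next one.

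We begin with deep linear networks at a balanced initialization, the usual idealization of small random weights. Here both guarantees survive, and the cost of depth can be computed exactly. For a unit-norm teacher, the supremum of forgetting at depth $L$ is $L^2$.

We then show that this idealization is misleading in the worst case. Suppose that the hidden widths are non-increasing and lie between $2$ and $d-2$, where $d$ is the input dimension. At almost every initialization, forgetting is unbounded and can recur forever in a cyclic order. This covers Gaussian initialization of every variance, at every depth $L\ge2$, with a single output. The cause is that correctly labeled examples give exact control over the predictor. The same method applies to two-layer ReLU networks.

## 2 Related work

For linear regression, [2] proved that worst-case forgetting approaches $1$, and gave a dimension-free bound of $O(T^2/\sqrt k)$ after $k$ steps through a cycle of $T$ tasks. This was improved to $O(T^3/k)$ in [3]. Dimension-free rates for random orders appear in [4, 5]. Our lower bounds build on the slowly rotating tasks of [2].

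For neural networks, [6] studies forgetting in the kernel regime, and [8] reports experiments in which width reduces forgetting while depth does not. The closest work is [7], which models continual learning in homogeneous networks by projections onto nonconvex sets in weight space. It shows that these projections can fail to reach a joint solution, and proves local convergence rates. We analyze gradient flow itself. Our upper bounds are global, and our negative results hold at almost every initialization.

Balancedness is conserved by gradient flow [9, 10], and the resulting implicit bias was studied in [11, 12]. Shachaf, Brutzkus and Globerson [13] computed the effect of one fine-tuning task on a balanced network of any depth. We use their formula and their observation that the hidden direction of the first layer stays fixed. Iterating the formula gives a sequence of Bregman projections, whose qualitative convergence is classical [14].

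Lie brackets of gradient fields were used in [15] to decide when a parametrization yields mirror descent, and in [16] to count conservation laws. In those works the losses or labels may be chosen freely, whereas all our labels come from one teacher. Attacks that reorder clean data were demonstrated in [17].

## 3 Preliminaries and settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{col}(A)$ for the column space of $A$. A linear network of depth $L$ has weights $W=(W_1,\dots,W_L)$, where $W_l\in\mathbb R^{d_{l-1}\times d_l}$, $d_0=d$ and $d_L=1$. It computes
$$f(x;W)=\langle x,\beta\rangle,\qquad \beta=W_1\cdots W_L .$$
The weights are *balanced* if $W_l^\top W_l=W_{l+1}W_{l+1}^\top$ for all $l<L$.

A task is a data matrix $X_t$ with a label vector $y_t$. Let $P_t$ be the orthogonal projection onto the row space of $X_t$.

**Assumption 3.1 (Common teacher).** There is a unit vector $\theta$ such that every task has $y_t=X_t\theta$ and $\|X_t\|\le1$.

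This is the setting of [2], with the teacher normalized. A *single-example task* consists of one unit vector $x$ and its label $\langle x,\theta\rangle$.

Training on task $t$ means running gradient flow on $\frac12\|f(X_t;W)-y_t\|^2$ over all layers, from the current weights to the limit. We prove that the limit exists in every run that we consider. Let $W^{t}$ be the weights after task $t$, and $\beta_t$ the predictor. Following [2], the forgetting after $k$ tasks is
$$F_k=\frac1k\sum_{t=1}^k\|f(X_t;W^{k})-y_t\|^2 .$$
When the tasks come from a collection of size $T$, we also write $\mathcal L(\beta)$ for the average of $\|X\beta-y\|^2$ over the collection.

## 4 Analyzing forgetting in balanced deep linear networks

In this section the hidden widths are arbitrary.

**Assumption 4.1 (Vanishing balanced initialization).** The first task has nonzero labels. After it, the weights are balanced and $\beta_1=P_1\theta$.

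This is the outcome of the first task in the limit of a small balanced initialization [11, 13]. We will use the variable $w=\|\beta\|^{1/L-1}\beta$ and the strictly convex potential
$$\Phi(w)=\frac{\|w\|^{L+1}}{L+1}-\langle\theta,w\rangle,\qquad \nabla\Phi(w)=\beta-\theta .$$

**Lemma 4.2.** Under Assumptions 3.1 and 4.1, training converges on every task. For $t\ge2$, the vector $w_t$ minimizes $\Phi$ over $w_{t-1}+\mathrm{col}(P_t)$. Consequently,
$$\beta_t=\Big(\frac{\|\beta_t\|}{\|\beta_{t-1}\|}\Big)^{1-1/L}(I-P_t)\beta_{t-1}+P_t\theta. \tag{1}$$

Formula (1) is Theorem 5.2 of [13], where convergence is assumed. For $L>1$, a task rescales the part of the predictor that it does not observe. The next theorem determines how far these rescalings can accumulate.

### 4.1 The cost of depth

**Theorem 4.3.** Under Assumptions 3.1 and 4.1, every task sequence satisfies
$$\|\beta_k\|^2<(L+1)\langle\theta,\beta_k\rangle \tag{2}$$
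and
$$F_k\le\|\beta_k-\theta\|^2\le\min\{L^2,\,Lk\}.$$
For every $d\ge2$, the supremum of $F_k$ over all $k$ and all sequences of single-example tasks equals $L^2$.

Inequality (2) confines the predictor to the ball whose diameter is the segment from $0$ to $(L+1)\theta$. For $L=1$ the teacher is the center of this ball, and we recover the value $1$ of [2]. At depth $L$, the far end of the ball is at distance $L$ from the teacher. To prove the lower bound, we use slowly rotating tasks to move the predictor along the boundary toward that point.

### 4.2 Does repetition remove forgetting?

**Theorem 4.4.** Let the tasks come from a collection of $T\ge2$ tasks with nonzero labels, and let Assumptions 3.1 and 4.1 hold.

1. In every order, $\beta_k$ converges to a predictor that fits each task occurring infinitely often.
2. In cyclic order, $\sum_{k\ge T}\mathcal L(\beta_k)\le L^2T^2$.
3. If the tasks are drawn independently and uniformly, then $\mathbb E\,\mathcal L(\beta_k)\le2L^2\sqrt{T/(k-1)}$ for all $k\ge2$.

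These bounds do not depend on the dimension, the widths or the conditioning of the data. They all follow from the estimate $\sum_{t\ge2}\|\beta_t-\beta_{t-1}\|^2\le2L^2$. The proofs for this section are in Appendix A.

## 5 Analyzing forgetting from a generic initialization

Random weights are almost surely unbalanced, although the imbalance is small when the weights are small. Our main result shows that an arbitrarily small imbalance can change the worst case completely.

**Theorem 5.1.** Let $L\ge2$ and $d-2\ge d_1\ge\dots\ge d_{L-1}\ge2$. For Lebesgue-almost every initialization $W^0$, the following holds for every unit teacher $\theta\notin\mathrm{col}(W^0_1)$. Given any vectors $b_1,\dots,b_q\in\mathbb R^d\setminus\mathbb R\theta$, there is a finite sequence of single-example tasks, labeled by $\theta$, such that:

1. the predictors $\beta_t$ take the values $b_1,\dots,b_q$ exactly, in this order;
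2. after the last task, the weights are exactly $W^0$.

For a fixed teacher, the conditions hold with probability one under any initialization that has a density. Repeating the sequence makes the weights periodic, so the network retains nothing from any complete pass.

**Corollary 5.2.** Under the conditions of Theorem 5.1, for every $M$ there is a finite collection of single-example tasks such that, in cyclic order, $F_k\ge M$ at some step of every pass.

The proof rests on the following observation. Write $h=W_2\cdots W_L$. The upper layers see an input only through $\xi=W_1^\top x$. While $W_1$ has full column rank and $\theta\notin\mathrm{col}(W_1)$, we can choose $\xi$ and the true label $\langle x,\theta\rangle$ independently. Correct examples can therefore push the upper layers as if their labels were arbitrary.

This also moves the first layer. In the limit of small steps, the vector $a=W_1^\top\theta$ changes by
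$$da=h\;d\big(\tfrac12\|W_L\|^2\big),$$
and the freedom is lost if $\mathrm{col}(W_1)$ comes to contain $\theta$. In a balanced network the direction of $h$ is fixed and its length is $\|W_L\|^{L-1}$. The equation then integrates, in agreement with the potential $\Phi$. In a generic network $h$ can turn, and we show that closed loops of the upper layers shift $a$ in every direction. The teacher can thus be kept outside $\mathrm{col}(W_1)$ indefinitely. A fixed-point argument converts these continuous motions into finitely many tasks with exact endpoints. The full proof is in Appendix B.

## 6 Analyzing forgetting in shallow ReLU networks

Now consider $f(x;W)=\sum_{i=1}^m v_i\,\sigma(\langle w_i,x\rangle)$, where $\sigma$ is the ReLU function and both layers are trained. For $m\ge2$ this architecture can represent the teacher, since $z=\sigma(z)-\sigma(-z)$.

**Theorem 6.1.** Let $2\le m\le d-2$. Suppose that at initialization $w_1,\dots,w_m,\theta$ are linearly independent and each $v_i$ is nonzero, with sign $s_i$. Take any finite list of functions of the form
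$$x\mapsto\sum_{i=1}^m s_i\,\sigma(\langle u_i,x\rangle),\qquad u_1,\dots,u_m,\theta\ \text{ linearly independent}.$$
There is a finite sequence of single-example tasks, labeled by $\theta$, along which the network computes these functions in order and then returns exactly to its initial weights. The conclusion of Corollary 5.2 also holds.

The functions in the theorem are dense among networks with the given output signs. Thus the correctness of the labels places essentially no restriction on what the network computes. The proof, in Appendix C, needs no Lie brackets, because different activation patterns already supply all directions of motion.

## 7 Discussion

The guarantees of continual linear regression come from a potential that every task decreases. Balanced networks have such a potential at every depth, and it gives the exact worst case $L^2$. Under the conditions of Theorems 5.1 and 6.1 there are exact cycles, so no function of the weights can strictly decrease whenever a task changes them.

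Our results have several limitations. The negative results require $d\ge d_1+2$, and generic initializations of wider networks remain open. The tasks are chosen with knowledge of the initial weights, and we do not bound their number. We also do not claim that Theorem 4.4 is tight. Its cyclic bound is summed over time and its random-order bound depends on $T$, while for $L=1$ the results of [3, 4, 5] avoid these restrictions.

Two natural next questions are how many tasks are needed to exceed $L^2$ at a given initialization scale, and whether a random order protects generic networks.

## A Proofs for balanced networks

### A.1 Proof of Lemma 4.2

The last layer is a single column, so balancedness forces all layers to have rank one, with equal norms and matching singular vectors. Thus, for $r=\|w\|$ and some unit vectors $v_l$ with $v_L=1$,
$$W_1=wv_1^\top,\qquad W_l=r\,v_{l-1}v_l^\top\quad(l\ge2),\qquad\beta=r^{L-1}w .$$
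Let $g=-X_t^\top X_t(\beta-\theta)$. At such weights, gradient flow reads
$$\dot W_1=r^{L-1}gv_1^\top,\qquad \dot W_l=r^{L-2}\langle w,g\rangle\,v_{l-1}v_l^\top .$$
These equations are solved by keeping every $v_l$ fixed and letting $\dot w=r^{L-1}g$. Hence $w$ stays in $w_{t-1}+\mathrm{col}(P_t)$, and
$$\dot\Phi=-r^{L-1}\|X_t(\beta-\theta)\|^2 .$$

Since $\langle\theta,\beta_1\rangle=\|\beta_1\|^2$, we have $\Phi(w_1)=-\frac{L}{L+1}\|\beta_1\|^{1+1/L}<0$. All later training therefore stays in the compact set $\{\Phi\le\Phi(w_1)\}$, which excludes the origin. By LaSalle's principle, every limit point of the flow on task $t$ satisfies $P_t(\beta-\theta)=0$. This is the optimality condition for $\Phi$ on the affine subspace, and it has a unique solution by strict convexity. Formula (1) follows from $P_t\beta_t=P_t\theta$ and $(I-P_t)w_t=(I-P_t)w_{t-1}$. ∎

### A.2 Proof of Theorem 4.3: The exact worst case

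**Upper bounds.** Multiplying $\Phi(w_k)<0$ by $\|w_k\|^{L-1}$ gives (2). It follows that $\|\beta_k\|\le L+1$ and
$$\|\beta_k-\theta\|^2\le1+\frac{L-1}{L+1}\|\beta_k\|^2\le L^2. \tag{3}$$
Also, $F_k\le\|\beta_k-\theta\|^2$ because $\|X_t\|\le1$.

Let $r_t=\|w_t\|$. Since $P_tw_t=r_t^{1-L}P_t\theta$, we have $r_t^2\le r_{t-1}^2+r_t^{2-2L}$. By convexity of $z\mapsto z^L$,
$$\|\beta_t\|^2-\|\beta_{t-1}\|^2\le Lr_t^{2L-2}(r_t^2-r_{t-1}^2)\le L .$$
Thus $\|\beta_k\|^2\le Lk$, and the first inequality in (3) gives $\|\beta_k-\theta\|^2\le1+(L-1)k\le Lk$.

**Lower bound.** Work in a plane containing $\theta$, and let $J$ be its rotation by a right angle. Choose a first example $x_1$ with $\langle x_1,\theta\rangle=\gamma\in(0,1)$, so that $\Phi(w_1)=-\frac L{L+1}\gamma^{1+1/L}$. The level set $\Gamma=\{\Phi=\Phi(w_1)\}$ avoids both $0$ and the minimizer $\theta$. It is a smooth closed convex curve, and the flow $\dot w=J\nabla\Phi(w)$ traverses it periodically.

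Consider the implicit Euler scheme for this flow,
$$w'=w+\epsilon J\nabla\Phi(w').$$
For small $\epsilon$ it is well defined near $\Gamma$, and it converges to the flow on bounded time intervals. Let $x$ be the unit vector along $J\nabla\Phi(w')$. Then $w'\in w+\mathbb Rx$ and $\langle x,\nabla\Phi(w')\rangle=0$. By Lemma 4.2, each step of the scheme is exactly the result of training on the example $x$.

The curve $\Gamma$ has a point $p$ whose tangent is parallel to $\theta$. It also has a point $\lambda\theta$ with $\lambda>1$. The predictor there is $\lambda^L\theta$, and $\lambda^L\to L+1$ as $\gamma\to0$.

Follow the flow from $w_1$ to $p$ and then to $\lambda\theta$. As $\epsilon\to0$, the example used nearest to $p$ tends to $\pm\theta$, so its final squared error tends to $(\lambda^L-1)^2$. Repeating this example immediately does not change the weights. We may therefore give it any fraction less than one of the sequence. Letting this fraction tend to one and $\gamma\to0$ shows that the supremum is $L^2$. ∎

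### A.3 Proof of Theorem 4.4: Repeated tasks

The convex conjugate of $\|w\|^{L+1}/(L+1)$ is $\psi(\beta)=\frac L{L+1}\|\beta\|^{1+1/L}$. Since $\langle\nabla\Phi(w_t),w_{t-1}-w_t\rangle=0$, the decrease of $\Phi$ is a Bregman divergence. By duality,
$$\Phi(w_{t-1})-\Phi(w_t)=\psi(\beta_t)-\psi(\beta_{t-1})-\langle\nabla\psi(\beta_{t-1}),\beta_t-\beta_{t-1}\rangle .$$
On the ball (2) we have $\nabla^2\psi\succeq\frac1L\|\beta\|^{1/L-1}I\succeq\frac1{L(L+1)}I$. Moreover, $\Phi(w_1)<0$ and $\min\Phi=-\frac L{L+1}$. Summing over $t$ gives
$$\sum_{t\ge2}\|\beta_t-\beta_{t-1}\|^2\le2L^2. \tag{4}$$
We also use the inequality $\|X_t\beta_{t-1}-y_t\|\le\|\beta_t-\beta_{t-1}\|$.

**Part 1.** We follow the standard argument for Bregman projections [14]. Let $\bar\beta$ be a cluster point, and define $\bar\Phi$ as $\Phi$ with $\bar\beta$ in place of $\theta$. Near $\bar\beta$, a task that $\bar\beta$ does not fit causes a step of length bounded below. By (4), this happens only finitely often.

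For a task that $\bar\beta$ fits, $\bar\Phi-\Phi$ is constant on the affine subspace in Lemma 4.2, so the step does not increase $\bar\Phi$. The sublevel sets of $\bar\Phi$ shrink to the point corresponding to $\bar\beta$. Hence $\beta_k\to\bar\beta$, and $\bar\beta$ fits every task that occurs infinitely often.

**Part 2.** For $k\ge T$, the predictors $\beta_k,\dots,\beta_{k-T+1}$ fit the $T$ tasks, one each. By Cauchy–Schwarz,
$$\mathcal L(\beta_k)\le\frac1T\sum_{i=1}^{T-1}\|\beta_k-\beta_{k-i}\|^2\le\frac1T\sum_{i=1}^{T-1}i\sum_{j=0}^{i-1}\|\beta_{k-j}-\beta_{k-j-1}\|^2 .$$
Summing over $k$ and applying (4) gives at most $\frac{2L^2}{T}\sum_{i<T}i^2\le L^2T^2$.

**Part 3.** Let $\tilde\beta_j$ be the predictor after the task has changed $j$ times. The next distinct task is uniform among the other $T-1$ tasks, and the current task has zero loss. Hence
$$\mathbb E\,\mathcal L(\tilde\beta_j)\le\mathbb E\|\tilde\beta_{j+1}-\tilde\beta_j\|^2,\qquad\text{and so}\qquad\sum_{j\ge0}\mathbb E\,\mathcal L(\tilde\beta_j)\le2L^2 .$$
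Immediate repetitions do not move the weights. Thus $\beta_k=\tilde\beta_N$, where $N\sim\mathrm{Bin}(k-1,1-1/T)$ is independent of the sequence $(\tilde\beta_j)$. It follows that $\mathbb E\,\mathcal L(\beta_k)\le2L^2\max_j\Pr(N=j)$.

Let $\nu=\mathrm{Var}(N)\ge(k-1)/(2T)$. Fourier inversion gives
$$\Pr(N=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\nu\sin^2(s/2)}\,ds\le\sqrt{\frac{\pi}{8\nu}}\le\sqrt{\frac T{k-1}} .\qquad∎$$

## B Proofs for generic linear networks

We use two classical results, both in [18, Chapter 5]. The *orbit* of a point under a family of vector fields is the set reached by concatenating their flows, with times of either sign. The family is *bracket generating* if the fields and their iterated Lie brackets span every tangent space.

- **Chow–Rashevskii theorem.** A smooth bracket generating family on a connected manifold has a single orbit.
- **Nagano–Sussmann theorem.** Each orbit of a real-analytic family is a connected immersed submanifold. Its tangent space at each point is spanned by the fields and their iterated brackets.

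### B.1 From continuous motions to finitely many tasks

This subsection applies to both architectures. Call $(x,W)$ *regular* if $f$ is smooth near it, and put $V_x(W)=\nabla_Wf(x;W)$. Let $\mathcal M$ be an immersed submanifold of weight space such that $V_x(W)$ is tangent to $\mathcal M$ at all regular pairs with $W\in\mathcal M$.

A *probe* is a smooth map $x:\mathcal M\to\mathbb R^d$ such that $(x(W),W)$ is regular and
$$f(x(W);W)=\langle x(W),\theta\rangle .$$
Thus a probe selects an example that the network already fits. Its *probe field* is $Y(W)=V_{x(W)}(W)$.

**Lemma B.1.** Suppose that $\mathcal M$ is connected and the probe fields are bracket generating. Then for any $W,W'\in\mathcal M$, a finite sequence of single-example tasks carries $W$ exactly to $W'$.

*Proof.* For a probe $x$ and a point $p\in\mathcal M$, define the *move* $S_\epsilon(p)$ by fixing the example $\bar x=x(p)$ and following $V_{\bar x}$ from $p$ for a small time $\epsilon$, of either sign.

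Training on $\bar x$ undoes this move. To see this, let $\rho(s)$ be the residual on $\bar x$ after following $V_{\bar x}$ for time $s$. Then $\rho(0)=0$, and $\rho'=\|V_{\bar x}\|^2>0$ unless the move is trivial. Gradient flow on $\frac12\rho^2$ stays on this curve and satisfies $\dot s=-\rho(s)$, so it converges to $p$. Normalizing $\bar x$ only rescales time. It therefore suffices to find finitely many moves from $W'$ to $W$, and to train on their examples in reverse order.

Consider concatenations of probe flows starting at $W'$, viewed as maps from the vector of flow times to $\mathcal M$. Choose a concatenation and a time vector at which the rank is largest. Near that vector the image is a submanifold. Every probe field is tangent to it, since otherwise appending a flow would raise the rank. All brackets are then tangent to it as well, so the rank is $\dim\mathcal M$.

By the Chow–Rashevskii theorem, we can append flows with fixed times so that the endpoint is $W$. This preserves the rank. Restricting the time vector, we obtain a diffeomorphism $E$ from a closed ball $B\subset\mathbb R^{\dim\mathcal M}$, centered at $0$, onto a neighborhood of $W$, with $E(0)=W$. After shrinking $B$, we may use coordinates in which $E$ is the identity on a neighborhood of $B$.

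Now replace each flow of duration $s$ by $N$ moves $S_{s/N}$. A move is smooth in $(\epsilon,p)$ and agrees with the probe flow up to $O(\epsilon^2)$. By convergence of one-step schemes, the resulting continuous maps $E_N$ tend to $E$ uniformly on $B$. For large $N$, the map $u\mapsto u-E_N(u)$ sends $B$ into itself. At a Brouwer fixed point we have $E_N(u)=0$, so the moves end exactly at $W$. ∎

### B.2 Loops of the upper layers

Write $m=d_1$, $U=(W_2,\dots,W_L)$ and $h(U)=W_2\cdots W_L\in\mathbb R^m$. For $\xi\in\mathbb R^m$, define the polynomial vector fields
$$Z_\xi(U)=\nabla_U\langle\xi,h\rangle,\qquad \tilde Z_\xi(a,U)=\big(\langle h,\xi\rangle h,\ Z_\xi(U)\big),$$
where $a\in\mathbb R^m$ is an additional variable.

Let $\mathfrak g(U)$ and $\tilde{\mathfrak g}(U)$ be the spaces spanned at $U$ by these two families and their iterated brackets. Neither depends on $a$. Dropping the $a$-component maps $\tilde{\mathfrak g}(U)$ onto $\mathfrak g(U)$, with kernel
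$$\mathfrak h(U)=\{v\in\mathbb R^m:(v,0)\in\tilde{\mathfrak g}(U)\}.$$

**Lemma B.2.** The space $\mathfrak h(U)$ is constant on each orbit of the fields $Z_\xi$, and it equals $\mathbb R^m$ for almost every $U$.

*Proof.* The flows of $\tilde Z_\xi$ preserve their orbits, so their differentials preserve $\tilde{\mathfrak g}$ by the Nagano–Sussmann theorem. These flows commute with translations of $a$, so the differentials fix each vector $(v,0)$. This proves the first claim.

For the second claim, write $z=W_L$ and $A=W_2\cdots W_{L-1}$, with $A=I$ if $L=2$. Call $W_2,\dots,W_{L-1}$ the middle layers. Let $\Sigma$ be the set of points where $z=0$ and $A$ has full column rank. It is nonempty because the widths are non-increasing. We first show that $\mathfrak h=\mathbb R^m$ on $\Sigma$.

*Step 1: $\mathrm{col}(A)\subseteq\mathfrak h$ on $\Sigma$.* Put $p=A^\top\xi$ and $q=A^\top\eta$. The field $\tilde Z_\xi$ has $z$-component $p$, middle components linear in $z$, and $a$-component $\langle z,p\rangle Az$. Consequently, the bracket $Y=[\tilde Z_\xi,\tilde Z_\eta]$ has:

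- a $z$-component that is linear in $z$;
- middle components containing only terms of degrees $0$ and $2$ in $z$;
- the $a$-component $\langle z,q\rangle Ap-\langle z,p\rangle Aq$, plus terms cubic in $z$.

At $z=0$, the field $\tilde Z_\eta$ moves only $z$, and $Y$ moves only the middle layers. Hence $[\tilde Z_\eta,Y]$ has zero middle components there, and its $a$-component is
$$\|q\|^2Ap-\langle p,q\rangle Aq .$$
Since $A^\top$ is onto, its $z$-component can be cancelled by a field $\tilde Z_\zeta$. For the same reason, $p$ and $q$ are arbitrary. As $d_{L-1}\ge2$, we can take $q$ to be a unit vector orthogonal to $p$. This gives $Ap\in\mathfrak h$ for every $p$.

*Step 2: $\mathfrak h=\mathbb R^m$ on $\Sigma$.* For $L=2$ this follows from Step 1. Let $L\ge3$ and $U^*\in\Sigma$, and suppose that $\eta\ne0$ is orthogonal to $\mathfrak h(U^*)$. By Step 1 and the first claim, $A^\top\eta=0$ at every point of $\Sigma$ on the orbit of $U^*$.

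Choose $\xi$ such that $p=A^\top\xi\ne0$ at $U^*$, and hold this vector $p$ fixed. The field $[Z_\xi,Z_\eta]$ is tangent to the orbit and to $\Sigma$. Since $Z_\eta(U^*)=0$, its value at $U^*$ is the gradient of $\eta^\top Ap$ with respect to the middle layers. The $W_2$-block of this gradient is $\eta(W_3\cdots W_{L-1}p)^\top$, which is nonzero because $Ap\ne0$. Following the field therefore makes $\eta^\top Ap$ nonzero, a contradiction.

*Step 3: Generic points.* Consider the map that sends $(\xi,U)\in\mathbb R^m\times\Sigma$ to the time-one flow of $Z_\xi$ from $U$. It is a submersion at $\xi=0$, because $A^\top$ is onto. So the orbits that meet $\Sigma$ cover a nonempty open set, on which
$$\dim\tilde{\mathfrak g}-\dim\mathfrak g=m .$$
All brackets are polynomial. Each of the two dimensions therefore equals its maximum outside the zero set of a nonzero polynomial, namely a suitable minor. The two maxima must differ by $m$, and so $\dim\mathfrak h=m$ almost everywhere. ∎

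### B.3 Proof of Theorem 5.1: Exact control of the predictor

Fix an initialization $W^0=(W_1^0,U^0)$ such that $W_1^0$ has rank $m$, $h(U^0)\ne0$ and $\mathfrak h(U^0)=\mathbb R^m$. By Lemma B.2, this excludes only a null set. Let $\theta\notin\mathrm{col}(W_1^0)$.

**The manifold.** We have
$$V_x=\big(xh^\top,\ Z_\xi\big),\qquad\xi=W_1^\top x .$$
Along this field, both $W_1^\top W_1$ and $W_2W_2^\top$ have derivative $\xi h^\top+h\xi^\top$. Let $\Delta$ be their initial difference, and put $G(U)=\Delta+W_2W_2^\top$. Let $\mathcal O$ be the orbit of $U^0$ under the fields $Z_\xi$. Define
$$\mathcal M=\big\{(W_1,U):\ U\in\mathcal O,\ h(U)\ne0,\ W_1^\top W_1=G(U),\ \mathrm{rank}\,[W_1\ \ \theta]=m+1\big\}.$$
Each point of $\mathcal M$ has a unique representation
$$W_1=\theta a^\top+Q\,\big(G(U)-aa^\top\big)^{1/2},$$
where $a=W_1^\top\theta$ and $Q$ is an orthonormal $m$-frame in $\theta^\perp$. Thus $\mathcal M$ is the product of
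$$\mathcal B=\{(a,U)\in\mathbb R^m\times\mathcal O:\ h(U)\ne0,\ G(U)\succ aa^\top\}$$
and the manifold of such frames. The latter is connected, since $d-1>m$. Every $V_x$ is tangent to $\mathcal M$.

Call a tangent vector *vertical* if its projection to $\mathcal B$ is zero. The vertical vectors are the pairs $(Y,0)$ such that $\theta^\top Y=0$ and $W_1^\top Y$ is skew-symmetric.

**The probe fields are bracket generating.** Let $\mathcal D$ consist of all combinations, with smooth coefficients, of probe fields and their iterated brackets. It is closed under brackets.

For $\xi\in\mathbb R^m$, let $x_\xi(W)$ be the unique vector in $\mathrm{col}[W_1\ \ \theta]$ with
$$W_1^\top x_\xi=\xi,\qquad\langle\theta,x_\xi\rangle=\langle h,\xi\rangle .$$
This is a probe, and its field $H_\xi$ projects to $\tilde Z_\xi$ on $\mathcal B$. By Lemma B.2, $\tilde{\mathfrak g}(U)=\mathbb R^m\times T_U\mathcal O$ throughout $\mathcal O$. Hence $\mathcal D$ projects onto every tangent space of $\mathcal B$. It remains to produce the vertical vectors.

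Call a smooth map $n:\mathcal M\to\mathbb R^d$ *normal* if $n(W)$ is orthogonal to $\mathrm{col}[W_1\ \ \theta]$. Projecting a fixed vector gives a normal map with any prescribed normal value at a given point. Nonzero values exist because $d\ge m+2$.

The fields $N_{n,v}=(nv^\top,0)$ are vertical. Every normal map is a probe, with field $N_{n,h}$. Let $K=Dh\,Dh^\top$, where $Dh$ is the Jacobian of $h(U)$. The derivative of $h$ along $H_\xi$ is $K\xi$, and therefore
$$[H_\xi,N_{n,h}]=\big(n(K\xi)^\top+n'h^\top,\ 0\big)$$
for a smooth map $n'$.

This bracket is vertical, because its two fields project to $\tilde Z_\xi$ and $0$. So $(n'h^\top,0)$ is vertical too. A skew-symmetric matrix of rank at most one is zero, and $h\ne0$, so $n'$ is normal. Subtracting $N_{n',h}$ shows that $N_{n,K\xi}\in\mathcal D$.

The $W_2$-block of the Jacobian gives $K\succeq\|W_3\cdots W_L\|^2I\succ0$, with $K=I$ when $L=2$. Hence $N_{n,v}\in\mathcal D$ for every constant vector $v$. These fields span the vertical vectors with $W_1^\top Y=0$.

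Finally, let $[N_{n,v},N_{n,v'}]=(Y,0)$. Differentiating the identity $W_1^\top n=0$ along the two fields gives
$$W_1^\top Y=\|n\|^2\,(v'v^\top-vv'^\top).$$
These matrices span the skew-symmetric matrices. Thus $\mathcal D$ spans all vertical vectors, and Lemma B.1 applies to the connected component $\mathcal M_0$ of $W^0$.

**The predictors on $\mathcal M_0$.** Consider the flow $\dot W=V_{\beta(W)}=\nabla_W\frac12\|\beta\|^2$ through $W^0$. It satisfies $\dot W_1=W_1hh^\top$, so it preserves $\mathrm{col}(W_1)$. It keeps $U$ in $\mathcal O$, and it does not reach the equilibria $\{\beta=0\}$ in finite time. Hence it stays in $\mathcal M_0$. Along the flow,
$$\frac{d}{dt}\|W_l\|_F^2=2\|\beta\|^2\quad\text{for every }l,\qquad\frac d{dt}\frac12\|\beta\|^2=\|\dot W\|_F^2 .$$

Backward in time, the first identity shows that the weights stay bounded and that $\|\beta\|^2$ is integrable. Since $\|\beta\|$ is monotone, it tends to $0$.

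Forward in time, suppose that $\|\beta\|$ is bounded. Then $\dot W$ is square integrable, so the flow exists for all times and $\|W(t)\|_F^2=o(t)$. This contradicts the first identity. Thus $\|\beta\|$ takes every value in $(0,\infty)$.

Now let $b\notin\mathbb R\theta$, and choose $(W_1,U)\in\mathcal M_0$ with $\|\beta\|=\|b\|$. Take an $m$-dimensional subspace that contains $b$ but not $\theta$. There is an orthogonal matrix $O$ that maps $\mathrm{col}(W_1)$ to this subspace and $\beta$ to $b$. Then $(OW_1,U)\in\mathcal M$ has predictor $b$. The points of $\mathcal M$ with a given $U$ form the product of an open ellipsoid and a connected manifold, so $(OW_1,U)\in\mathcal M_0$.

Choose such a point for each of $b_1,\dots,b_q$. Applying Lemma B.1 from $W^0$ through these points and back to $W^0$ proves the theorem. ∎

### B.4 Proof of Corollary 5.2

Take a nonzero $v\perp\theta$ and a number $c$ with $c^2\ge2M$. Apply Theorem 5.1 with $b_1=\theta+v$ and $b_2=(1+c)\theta+v$.

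The predictor $b_1$ fits the example $x=\theta$, so inserting copies of this example at that step does not change the weights. Insert enough copies to make up at least half of the sequence, and repeat the sequence cyclically. In each pass, when $b_2$ is reached, at least half of the tasks seen so far are these copies. Each has squared error $c^2$, and hence $F_k\ge M$. ∎

## C Proofs for shallow ReLU networks

### C.1 Proof of Theorem 6.1

A pair $(x,W)$ is regular if all preactivations $\langle w_i,x\rangle$ are nonzero, and we use only such pairs. There, $V_x$ is given by
$$\dot w_i=v_i\,\mathbb 1\{\langle w_i,x\rangle>0\}\,x,\qquad\dot v_i=\sigma(\langle w_i,x\rangle).$$
It preserves each quantity $\Delta_i=\|w_i\|^2-v_i^2$.

Let $\mathcal M$ consist of the weights that have the initial values of $\Delta_i$ and $\mathrm{sign}(v_i)$, and for which $w_1,\dots,w_m,\theta$ are linearly independent. The first layer gives coordinates on $\mathcal M$. The map
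$$w_i\mapsto u_i=|v_i|\,w_i=\sqrt{\|w_i\|^2-\Delta_i}\;w_i$$
is a diffeomorphism from $\{\|w_i\|^2>\max(\Delta_i,0)\}$ onto $\mathbb R^d\setminus\{0\}$. So $\mathcal M$ is diffeomorphic to the set of tuples $(u_1,\dots,u_m)$ in the theorem, and it represents exactly the listed functions. This set is connected, because the $(d-1)\times m$ matrices of rank $m$ form a connected set when $d-1>m$.

We show that the probe fields span every tangent space. Fix a vector $\xi\in\mathbb R^m$ with nonzero entries. Let $x(W)$ be the vector in the span of $w_1,\dots,w_m,\theta$ that satisfies
$$\langle w_i,x\rangle=\xi_i\quad\text{for all }i,\qquad\langle\theta,x\rangle=\sum_iv_i\sigma(\xi_i).$$
This is a probe, and it remains one after adding the projection of any fixed vector onto the orthogonal complement of that span.

For a nonempty set $S$ of neurons, put $\beta_S=\sum_{i\in S}v_iw_i$. At a given $W$, the values of these probes with active set $S$ form a nonempty open subset of the hyperplane $(\beta_S-\theta)^\perp$.

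Suppose that $(c_1,\dots,c_m)$ is orthogonal to the first-layer components of all probe fields at $W$. Then for each $S$ there is a scalar $\lambda_S$ with
$$\sum_{i\in S}v_ic_i=\lambda_S(\beta_S-\theta).$$
Taking $S=\{i\}$, $\{j\}$ and $\{i,j\}$ for $i\ne j$ gives
$$\lambda_i(v_iw_i-\theta)+\lambda_j(v_jw_j-\theta)=\lambda_{ij}(v_iw_i+v_jw_j-\theta).$$
By linear independence, $\lambda_i=\lambda_j=\lambda_{ij}$ and $\lambda_i+\lambda_j=\lambda_{ij}$. All three scalars are therefore zero. Since $m\ge2$, every $c_i$ vanishes. Hence the probe fields span the tangent space, and Lemma B.1 gives the required sequence of tasks.

For the claim about forgetting, choose linearly independent vectors $e_1,\dots,e_m\in\theta^\perp$. For $\alpha>0$, set
$$u_1=e_1+\alpha s_1\theta,\qquad u_i=e_i-s_1\theta\quad(i\ge2).$$
On the example $x=s_1\theta$, whose label is $s_1$, this network outputs $\alpha s_1$. Visit the networks with $\alpha=1$ and $\alpha=1+c$, where $c>0$ and $c^2\ge2M$, and insert copies of this example as in Section B.4. ∎
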